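# Leakage of Secure Aggregation under User Mobility in Hierarchical Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning (HFL), secure aggregation shows each access point (AP) only the sum of the uploads in its cell. When users move, these sums range over changing sets of users. We ask how long it takes until they reveal individual users. For Markov mobility on any bounded-degree topology, with many handovers per round and a fixed private contribution per user, we prove that the leakage to any coalition of APs is asymptotically a minimum cut in space and time. The formula tolerates noise, and it holds whether the uploads of moving users are accepted or discarded. For a single AP, the fraction of its visitors whose contributions are exactly determined jumps from zero to one when the number of rounds overtakes the number of distinct visitors. With $S$ users per cell and a fixed staying probability $p_s$, this takes about $\frac{8}{\pi}(1-p_s)S^2$ rounds on a long ring road and $e^{(\pi+o(1))(1-p_s)S}$ rounds on a large planar grid. If all APs collude, it takes about $S$ rounds on either.

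**Index Terms.** Hierarchical federated learning, user mobility, secure aggregation, random matrices

## I. Introduction

HFL places edge APs between the users and the cloud, so that most aggregations take place close to the data [1]. Feng *et al.* [2] introduced a Markov model of user mobility for this architecture and compared two access rules. Conventional HFL discards the update of a user who changes cell during local training. Their MACFL algorithm lets that user upload to the new AP. Chen *et al.* [3] later showed that such roaming can accelerate learning. Both works concern convergence.

A main reason for federating is privacy, and secure aggregation [4] supports it by hiding everything except a sum. Information-theoretic schemes for hierarchical networks are given in [5], [6], for a fixed association between users and relays.

Repeated sums, however, can leak. So *et al.* [7] showed that a single server which samples users at random can recover fixed individual models in a number of rounds linear in the number of users. Lam *et al.* [8] reconstructed the participation pattern as well. Related attacks on peer-to-peer graphs appear in [9], [10]. In a mobile network nobody has to sample the users, since handovers change the sums automatically. To our knowledge, the resulting leakage has not been determined.

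Three difficulties arise. *Firstly*, consecutive sums share most of their users, so results for random matrices with independent entries, such as [11], do not apply directly. *Secondly*, every new visitor adds an unknown, and the outcome may be decided long before the mobility chain mixes. *Finally*, exact recovery matters little if a small amount of noise destroys it.

Our contributions are the following.

- We characterize the leakage to an arbitrary coalition by a minimum cut, for both access rules and with noise (Theorem 1). The error per observed sum involves neither the number of cells nor the mixing time.
- We show that minimum cuts also identify which users are exposed (Theorem 2), and we derive an all-or-nothing threshold (Theorem 3).
- We compute the threshold on rings and planar grids, including its leading constant.

The proof combines the determinant estimator for matchings of Godsil–Gutman and Barvinok [12], [13] with Lindeberg replacement as used in [14]. The new steps are to extract independent signs from the timing of handovers, and to show that these signs support enough matchings to attain the cut.

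## II. System Model

This section describes the network, the mobility of the users, and the two measures of leakage.

### A. Network Setup

There are $M$ users and $N\ge2$ APs. The cells form a connected graph of maximum degree $\Delta$. User $m$ begins edge round $t$ in cell $X_m^{t-1}$ and ends it in cell $X_m^t$. We consider both access rules of [2].

- *Roaming rule:* the user uploads to AP $X_m^t$.
- *Conventional rule:* the user uploads to AP $X_m^t$ only if $X_m^t=X_m^{t-1}$.

An AP learns who uploaded and the sum of the uploads. Thus roaming is combined with plain summation, without the attention weights of [2].

As in [7], user $m$ contributes a fixed private vector $x_m$, possibly with noise. This model is exact when the local losses are $F_0(\mathbf w)+\langle x_m,\mathbf w\rangle$ with $F_0$ known, the cluster models are public, and there is one local step per round. Examples are mean estimation and maximum likelihood in exponential families. Coordinates can be treated separately, so we take $x_m\in\mathbb R$.

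### B. User Mobility Model

Let $p_s\in[1/2,1)$ and $q=1-p_s$. Following [2], the transition probabilities are $P_{ii}=p_s$, and $P_{ij}=q/\deg(i)$ for adjacent cells. The users are independent and stationary. The mean population of cell $i$, and the mean number of handovers per round to any one neighbor, are

$$
S_i=\frac{M\deg(i)}{\sum_j\deg(j)},\qquad h=\frac{qS_i}{\deg(i)}. \tag{1}
$$

The value of $h$ is the same for all cells.

### C. Leakage Metrics

A coalition $\mathcal A$ of $k$ APs pools its observations for $T$ rounds. Its *slots* form the set $\mathcal U=\{1,\dots,T\}\times\mathcal A$, of size $n=kT$. Let $\mathbf H\in\{0,1\}^{\mathcal U\times M}$ record who uploads in each slot. Without noise, the coalition observes $\mathbf H\mathbf x$.

A user *visits* $\mathcal W\subseteq\mathcal U$ if $X_m^t=i$ for some $(t,i)\in\mathcal W$. Let $\nu(\mathcal W)$ be the expected number of such users. We write $V=\nu(\mathcal U)$, and $V_i$ for the same quantity when $\mathcal A=\{i\}$.

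User $m$ is *exposed* if $\mathbf H\mathbf x$ determines $x_m$. Equivalently, column $m$ of $\mathbf H$ lies outside the span of the other columns. The first metric is the expected number $N_{\rm ex}$ of exposed users.

The second metric allows noise of variance $\lambda\ge0$ in each sum. With $\sigma_j$ the nonzero singular values of $\mathbf H$, let

$$
L_\lambda=\mathbb E\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda},\qquad\text{so that}\quad L_0=\mathbb E\operatorname{rank}\mathbf H. \tag{2}
$$

Suppose that, given $\mathbf H$, the secrets and noises are centered and uncorrelated, and the secrets have variance one. Then the best linear estimator of $\mathbf x$ has total mean square error $M-L_\lambda$, and no estimator does better in the Gaussian case. The error per visitor is therefore $1-L_\lambda/V$.

## III. Secure Aggregation with Mobile Users

This section determines $L_\lambda$. Under the roaming rule we assume here that at least one AP is outside $\mathcal A$. The remaining case changes the rank by at most one when an AP is omitted, because the $N$ rows of each round add up to the all-one vector.

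### A. Cuts and Pivotal Users

For any $\mathcal W\subseteq\mathcal U$, every nonzero entry of $\mathbf H$ lies in a row outside $\mathcal W$ or in the column of a visitor of $\mathcal W$. Hence

$$
L_\lambda\le L_0\le\Gamma:=\min_{\mathcal W\subseteq\mathcal U}\big\{|\mathcal U\setminus\mathcal W|+\nu(\mathcal W)\big\}. \tag{3}
$$

For the converse, choose a neighbor $i^+$ of each $i\in\mathcal A$. Under the roaming rule, choose it closer than $i$ to the complement of $\mathcal A$. Give each user an independent uniform parity $\rho_m\in\{0,1\}$. Call user $m$ *pivotal* at slot $u=(t,i)$ if

$$
t\equiv\rho_m \pmod 2,\qquad X_m^{t-1}=i,\qquad X_m^t\in\{i,i^+\},\qquad X_m^{t+1}=i^+.
$$

The pivotal pairs $(u,m)$ form a bipartite graph $\mathcal J$. By (1), $\mathbb E|\mathcal J|=np_sh$.

Let $\mathcal F$ record the parities, $\mathcal J$, and all positions except the middle positions $X_m^t$ of pivotal pairs. Given a Markov chain at every other time, its intermediate positions are independent. Moreover, $P_{ii}P_{ii^+}=P_{ii^+}P_{i^+i^+}$, so an early and a late handover are equally likely. Given $\mathcal F$, we can therefore write

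$$
\mathbf H=\mathbf H_0+\frac12\sum_{(u,m)\in\mathcal J}\xi_{um}\,\mathbf z_u\mathbf e_m^{\mathsf T}, \tag{4}
$$

where $\mathbf H_0$ is fixed, the $\xi_{um}$ are independent uniform signs, and

$$
\mathbf z_{(t,i)}=
\begin{cases}
\mathbf e_{(t,i)}-\mathbf e_{(t,i^+)}&\text{(roaming)},\\
\mathbf e_{(t,i)}-\mathbf e_{(t+1,i^+)}&\text{(conventional)}.
\end{cases}
$$

Here $\mathbf e_{(t,j)}=0$ if $(t,j)\notin\mathcal U$. Order the slots by distance to the complement of $\mathcal A$ in the first case, and by time in the second. The matrix $\mathbf Z$ with columns $\mathbf z_u$ is then triangular with unit diagonal, so all its principal minors equal one.

### B. Leakage Analysis

Keep each edge of $\mathcal J$ independently with probability $p$, and let $\mu_p$ be the size of a maximum matching in what remains. The first lemma says that a large constant number of edges per slot nearly attains the cut.

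**Lemma 1.** *If $1/\delta\ge2$ is an integer and $p=\delta^{-5}/h\le1$, then*
$$\mathbb E\mu_p\ge\Gamma-12\delta n-k.$$

*Proof:* See Appendix A.

The next two lemmas bound $\Phi(\lambda)=\mathbb E\log\det(\mathbf I+\mathbf H\mathbf H^{\mathsf T}/\lambda)$.

**Lemma 2.** *If $\lambda\ge\sqrt h$ and $0<p\le1$, then*
$$\Phi(\lambda)\ge\mathbb E\mu_p\,\log\frac1{4p\lambda}-5n.$$

*Proof:* See Appendix B.

**Lemma 3.** *If $qT\ge1$, then $\Phi(h)\le n\log(2+2\Delta)+n$.*

*Proof:* See Appendix C.

Together they show that (3) is asymptotically tight.

**Theorem 1.** *There are absolute constants $C$ and $R_0$ with the following property. Let $R=\min\{\sqrt h,\ h/\lambda,\ qT\}$, where $h/0=\infty$. If $R\ge R_0$, then under either access rule*

$$
\Gamma-Cn\,\frac{\log(\Delta\log R)}{\log R}\ \le\ L_\lambda\ \le\ L_0\ \le\ \Gamma. \tag{5}
$$

*Proof:* Put $\lambda_0=h/R\ge\max\{\lambda,\sqrt h\}$, $1/\delta=\lceil\log R\rceil$ and $p=\delta^{-5}/h$. Since $h\ge R^2$, Lemma 1 applies when $R_0$ is large. We have $\Phi'(s)=-L_s/s$, and $L_s$ is nonincreasing in $s$. Lemmas 2 and 3, with $\mu_p\le n$, give

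$$
L_\lambda\log R\ \ge\ \Phi(\lambda_0)-\Phi(h)\ \ge\ \mathbb E\mu_p\log R-n\big[\log(4\delta^{-5})+\log(2+2\Delta)+6\big].
$$

Divide by $\log R$, and use Lemma 1 and $k=n/T\le n/R$. ∎

**Remark 1.** *Suppose each upload carries independent mini-batch noise of variance $\sigma^2$. Discard the slots with more than $2S_i$ uploads. By Chebyshev's inequality there are at most $n/\min_iS_i$ of them on average, and each lowers the sum in (2) by at most one. The others have noise variance at most $\lambda=2\sigma^2h\Delta/q$. For bounded $\Delta$, the condition $\lambda=o(h)$ thus reads $\sigma^2=o(1-p_s)$, regardless of the cell size.*

**Remark 2.** *The error in (5) need not be $o(n)$ unless $h$ and $h/\lambda$ grow. If $T\le\min_iS_i$, then $\nu(\mathcal W)\ge|\mathcal W|$ and so $\Gamma=n$. However, under the roaming rule a row repeats its predecessor with probability $(1-2h\deg(i)/M)^M$, which does not vanish for bounded $h$ and $\Delta$. Also, Jensen's inequality gives $L_\lambda\le n/(1+q\lambda/(h\Delta))$, so $\lambda=o(h)$ is needed when $p_s$ and $\Delta$ are fixed.*

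## IV. Exposure of Individual Users

A matrix can have almost full rank without determining any single coordinate. This section passes from rank to exposure by varying the population, in the spirit of the area theorem for erasure codes [15].

### A. Who Is Exposed

Let primes denote the quantities for the same network and slots with $M'\ne M$ users.

**Theorem 2.** *For $\mathcal W\subseteq\mathcal U$, put $\theta=|\mathcal U\setminus\mathcal W|+\nu'(\mathcal W)-L_0'$. In the system with $M$ users, the following hold.*

1. *If $M'>M$, the expected number of users who visit $\mathcal W$ and are not exposed is at most $\theta M/(M'-M)$.*
2. *If $M'<M$, the expected number of users who avoid $\mathcal W$ and are exposed is at most $\theta M/(M-M')$.*

*Proof:* See Appendix D.

When $\mathcal W$ attains $\Gamma'$, the error term of Theorem 1 bounds $\theta$. So as $R\to\infty$ with $\Delta$ bounded, and with $o(n)$ exceptions on average, the visitors of a minimum cut for $(1+\epsilon)M$ users are exposed. Those who avoid a minimum cut for $(1-\epsilon)M$ users are not.

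### B. Threshold Analysis

To evaluate the cut, we adapt the renewal proof of the Pascal principle for moving traps [16].

**Lemma 4.** *Every $\mathcal W\subseteq\mathcal U$ satisfies $\nu(\mathcal W)\ge(|\mathcal W|/n)\min_{i\in\mathcal A}V_i$. In particular, $\Gamma=\min\{T,V\}$ for a single AP.*

*Proof:* See Appendix E.

Let $k^*=N-1$ if all APs collude under the roaming rule, and $k^*=k$ otherwise.

**Theorem 3.** *Consider any sequence of systems with $\Delta$ bounded, $h\to\infty$, $\lambda=o(h)$ and $k^*T/V\to\alpha\in[0,\infty]$. Assume one of the following:*

- *(a) $\min_{i\in\mathcal A}V_i/V\to1$, which always holds for a single AP;*
- *(b) all APs collude, and the graph is regular or a path.*

*Then, under either access rule,*

$$
\frac{L_\lambda}{V}\to\min\{\alpha,1\},\qquad
\frac{N_{\rm ex}}V\to\begin{cases}0,&\alpha<1,\\1,&\alpha>1.\end{cases} \tag{6}
$$

*Proof:* See Appendix F.

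On a fixed network, the last user is exposed at the same threshold.

**Corollary 1.** *Fix the graph, $p_s$ and $\mathcal A$, and let $M\to\infty$. The first round $T_{\rm all}$ at which every user is exposed satisfies $T_{\rm all}/M\to1/k^*$ in mean.*

*Proof:* The rank is at most $k^*T+1$, so $T_{\rm all}\ge(M-1)/k^*$. At $T_0=\lceil M/k^*\rceil$ every $V_i$ is $(1-o(1))M$. By Theorem 3, the kernel of $\mathbf H$ then has expected dimension $o(M)$.

At a round $t$, condition on the past and choose a kernel vector $\mathbf v$ with some $v_m\ne0$, if one exists. Fix $i\in\mathcal A$. The entry of user $m$ in slot $(t+N+1,i)$ takes each of the values 0 and 1 with probability at least a constant $c>0$, independently of the other users. At most one of these values makes the row orthogonal to $\mathbf v$. Thus each block of $N+1$ rounds shrinks a nonzero kernel with probability at least $c$, and $\mathbb E(T_{\rm all}-T_0)^+=o(M)$. ∎

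## V. Performance Evaluation

We now evaluate the threshold analytically on a ring and on a square two-dimensional torus. Write $S=M/N$.

### A. Impact of the Topology

**Corollary 2.** *Let $qS\to\infty$ and fix $c>0$. In each setting below, the exposed fraction $N_{\rm ex}/V$ tends to 0 if $c<1$ and to 1 if $c>1$.*

| Network | Coalition | Number of rounds |
|---|---|---|
| Ring with $qS=o(kN)$ | $k$ consecutive APs, $k^2=o(qS)$ | $T\sim c\cdot 8qS^2/(\pi k^2)$ |
| Torus of side greater than $2T$ | One AP | $\log(qT)\sim c\cdot\pi qS$ |
| Ring or torus | All APs | $T\sim c\cdot M/k^*$ |

*Proof:* By symmetry, $V_i$ is $S$ times the expected number of distinct cells visited by one user. The expected range of a $j$-step simple random walk is asymptotic to $\sqrt{8j/\pi}$ on $\mathbb Z$ [17], and to $\pi j/\log j$ on $\mathbb Z^2$ [18]. A user makes $\mathrm{Bin}(T-1,q)$ moves, and $qT\to\infty$.

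On the ring, the range is that on $\mathbb Z$ truncated at $N$. Its second moment is $O(qT)$, so truncation changes its mean by $O(qT/N)=o(\sqrt{qT})$. Hence $V_i\sim S\sqrt{8qT/\pi}$. The visited cells form an arc, so $V\le V_i+(k-1)S\sim V_i$. Theorem 3(a) applies with $\alpha=\sqrt c$.

On the torus the walk cannot wrap around, so $V\sim\pi qST/\log(qT)$ and $\alpha=c$. The last row is Theorem 3(b) with $V=M$. ∎

### B. Impact of the Staying Probability

Static users who share a cell are never exposed. Once handovers are frequent, however, more mobility protects users against a single AP, because new visitors supply new unknowns. The threshold is proportional to $1-p_s$ on the ring, and its exponent is proportional to $1-p_s$ in the plane.

### C. Impact of Collusion and of the Access Rule

On the ring, $k$ adjacent APs reach the threshold $k^2$ times sooner than one. When all APs collude, the threshold no longer depends on $p_s$ or on which of the two topologies is used. Discarding the uploads of moving users does not delay it. Against all APs it even advances it, from $M/(N-1)$ to $M/N$ rounds.

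## VI. Conclusion

We determined how much secure aggregation leaks in HFL as a result of user mobility. The leakage is a space-time minimum cut, and a single AP decodes almost all its visitors once it has more sums than visitors. The analysis assumes fixed contributions and does not cover general gradients that change during training. The error bound in (5) decays slowly, so the thresholds are asymptotic statements. The time at which the very first user is exposed, and the regime of bounded handover rates, remain open.

## Appendix

### A. Proof of Lemma 1

Call the retained pivotal slots of a user its *marks*. The mark sets $J_m\subseteq\mathcal U$ are independent copies of one random set $J$. Put $\ell=\delta^{-2}$. We first show that every $\mathcal W\subseteq\mathcal U$ satisfies

$$
|\mathcal U\setminus\mathcal W|+M\,\mathbb E\min\{1,|J\cap\mathcal W|/\ell\}\ \ge\ \Gamma-11\delta n-k. \tag{7}
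$$

Condition on the parity $\rho$ of the user. Let $\mathcal U_\rho$ be the slots with $t\equiv\rho$, and let $\nu_\rho$ be the conditional value of the second term in (7). Averaging over $\rho$ shows that it suffices to prove

$$
\Gamma\le2|\mathcal U_\rho\setminus\mathcal W|+\nu_\rho+11\delta n+k. \tag{8}
$$

Since $\Gamma\le n$, we may assume $\nu_\rho\le n$.

For $0\le t\le T+1$, let $\mathcal E_t$ be the event that the user has at least $\ell$ marks in $\mathcal W$ at rounds later than $t$. It depends only on the positions from time $t$ on and on the later retention coins. Put

$$g_t(i)=\mathbb P(\mathcal E_t\mid X^t=i),\qquad G_t=g_t(X^t).$$

By the Markov property, $G_t=\mathbb P(\mathcal E_t\mid X^0,\dots,X^t)$. The events $\mathcal E_t$ decrease, so $G_t$ is a supermartingale in $[0,1]$. It satisfies $G_{T+1}=0$ and $M\,\mathbb EG_0\le\nu_\rho$.

We have $(G_{t+1}-G_t)^2=G_{t+1}^2-G_t^2+2G_t(G_t-G_{t+1})$. The supermartingale property gives $\mathbb E[G_t(G_t-G_{t+1})]\le\mathbb E[G_t-G_{t+1}]$. Summing over $t$ and multiplying by $M$ yields

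$$
\sum_{t=0}^T\sum_{i,j}S_iP_{ij}\big(g_{t+1}(j)-g_t(i)\big)^2\le2\nu_\rho\le2n. \tag{9}
$$

Note that $S_iP_{ii^+}=h$, and $S_iP_{ii}\ge h$ because $p_s\ge q$.

Next, $\min\{\ell,|J\cap\mathcal W|\}$ counts the marks in $\mathcal W$ that are followed by fewer than $\ell$ further marks in $\mathcal W$. A mark at $(t,i)\in\mathcal U_\rho$ has probability $2p_sph/M\ge\delta^{-5}/M$. It forces $X^{t+1}=i^+$, and there is no mark at round $t+1$. The Markov property at time $t+1$ gives

$$
\sum_{(t,i)\in\mathcal W\cap\mathcal U_\rho}\big(1-g_{t+1}(i^+)\big)\le\delta^5\ell\nu_\rho\le\delta^3n. \tag{10}
$$

For $u=(t,i)\in\mathcal W\cap\mathcal U_\rho$, let $b_u=\max\{1-g_t(i),\,1-g_{t+1}(i)\}$. Then

$$
b_u\le\big(1-g_{t+1}(i^+)\big)+|g_{t+1}(i^+)-g_t(i)|+|g_{t+1}(i)-g_t(i)|.
$$

By (9), (10) and $1/h\le\delta^5$, we get $\sum_ub_u^2\le3(\delta^3n+2n/h)\le4.5\,\delta^3n$. Thus $b_u>\delta$ for at most $4.5\,\delta n$ slots.

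Define $\mathcal W^*=\{(t,i)\in\mathcal U:g_t(i)\ge1-\delta\}$. Every slot outside round 1 is $(t,i)$ or $(t+1,i)$ for some $(t,i)\in\mathcal U_\rho$. Therefore

$$|\mathcal U\setminus\mathcal W^*|\le2|\mathcal U_\rho\setminus\mathcal W|+9\delta n+k.$$

A visitor of $\mathcal W^*$ has $\max_tG_t\ge1-\delta$. The maximal inequality for nonnegative supermartingales gives

$$\nu(\mathcal W^*)\le\nu_\rho/(1-\delta)\le\nu_\rho+2\delta n.$$

Using $\mathcal W^*$ in (3) proves (8), and hence (7).

Now build a flow network with one node for each possible mark set $J$ and one for each slot. Its arcs are:

- from the source to $J$, with capacity $M\mathbb P(J)$;
- from $J$ to each $u\in J$, with capacity $M\mathbb P(J)/\ell$;
- from each slot to the sink, with capacity 1.

Among the cuts whose sink side contains exactly the slots $\mathcal W$, the cheapest costs the left side of (7). By the max-flow min-cut theorem, there are weights $\phi(J,u)\in[0,1/\ell]$, supported on $u\in J$, such that

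$$
\sum_u\phi(J,u)\le1,\qquad M\,\mathbb E\phi(J,u)\le1,\qquad\sum_uM\,\mathbb E\phi(J,u)\ge\Gamma-11\delta n-k.
$$

The load $\Lambda_u=\sum_m\phi(J_m,u)$ has mean at most 1 and variance at most $1/\ell$. Hence $\mathbb E(\Lambda_u-1)^+\le\delta$. The weights $\phi(J_m,u)/\max\{1,\Lambda_u\}$ form a fractional matching of value $\sum_u\min\{1,\Lambda_u\}$, whose mean is at least $\Gamma-12\delta n-k$. In a bipartite graph, no fractional matching exceeds the size of a maximum matching. ∎

### B. Proof of Lemma 2

Condition on $\mathcal F$, and let $D=\det(\mathbf I+\mathbf H\mathbf H^{\mathsf T}/\lambda)$.

*1) Gaussian replacement.* Vary one variable $\xi_{um}=s$ in (4) over $\mathbb R$, with the others fixed. Only column $m$ changes. Let $\mathbf H_{-m}$ consist of the other columns, and put $\mathbf B=(\mathbf I+\mathbf H_{-m}\mathbf H_{-m}^{\mathsf T}/\lambda)^{-1}\preceq\mathbf I$. For some vector $\mathbf a$,

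$$
\log D=\text{const}+\log\big(1+\|\mathbf a+s\mathbf b\|^2\big),\qquad
\mathbf b=\frac{\mathbf B^{1/2}\mathbf z_u}{2\sqrt\lambda},\qquad\|\mathbf b\|^2\le\frac1{2\lambda}.
$$

The quadratic equals $\|\mathbf b\|^2|s-\zeta|^2$ for a complex $\zeta$ with $\operatorname{Im}\zeta\ge1/\|\mathbf b\|$. So the fourth derivative of $\log D$ has modulus at most $12\|\mathbf b\|^4\le3/\lambda^2$.

A uniform sign and a standard normal share their first three moments, and their fourth moments are 1 and 3. By Taylor's theorem, replacing one by the other changes $\mathbb E\log D$ by at most $1/(2\lambda^2)$. Replacing all the signs costs at most $\mathbb E|\mathcal J|/(2\lambda^2)\le n/2$ on average over $\mathcal F$. From now on the $\xi_{um}$ are independent standard normals.

*2) Exchanging logarithm and expectation.* This step follows [13]. Let $\xi$ be standard normal and $a^2+b^2=1$. The density of $a+b\xi$ on $[-1/2,1/2]$ is at most 1. Indeed, it is at most $2/\sqrt{2\pi}$ if $|b|\ge1/2$. Otherwise the interval is at distance more than $1/3$ from $a$, and the density there is at most $3/\sqrt{2\pi e}$. Thus $|a+b\xi|$ stochastically dominates a uniform variable on $[0,1/2]$, and

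$$\mathbb E\log(a+b\xi)^2\ge-2-2\log2>-4.$$

A positive polynomial $Q$ of degree at most two in a Gaussian vector is a sum of squares of affine functions. So $Q/\mathbb EQ$ is a convex combination of variables of the form $(a+b\xi)^2$. By concavity,

$$\mathbb E\log Q\ge\log\mathbb EQ-4. \tag{11}$$

The Cauchy–Binet formula gives

$$
D=\sum_{|I|=|K|}\lambda^{-|K|}(\det\mathbf H_{I,K})^2, \tag{12}
$$

where $I$ ranges over sets of slots and $K$ over sets of users. The variables of one slot $u$ enter $\mathbf H$ as a rank-one matrix with fixed left factor $\mathbf z_u$. Every minor is therefore affine in them. It follows that $D$, and its average over the variables of any other slots, is a positive polynomial of degree at most two in these variables. Applying (11) to the $n$ slots in turn gives $\mathbb E\log D\ge\log\mathbb ED-4n$.

*3) Counting matchings.* Each minor in (12) is a multilinear polynomial in independent standard normals. Its second moment is the sum of its squared coefficients. Let $\mathcal M\subseteq\mathcal J$ be a matching with slots $I$ and users $K$. Its monomial has coefficient $\pm2^{-|K|}\det\mathbf Z_{I,I}=\pm2^{-|K|}$ in $\det\mathbf H_{I,K}$. Since $\mathcal M$ is retained with probability $p^{|\mathcal M|}$,

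$$
\mathbb ED\ \ge\ \sum_{\mathcal M}(4\lambda)^{-|\mathcal M|}
=\mathbb E\sum_{\mathcal M\text{ retained}}(4p\lambda)^{-|\mathcal M|}
\ \ge\ \mathbb E(4p\lambda)^{-\mu_p}.
$$

Take logarithms, apply Jensen's inequality, and average over $\mathcal F$. The first two steps lose at most $5n$ in total. ∎

### C. Proof of Lemma 3

Let $\mathbf D$ subtract row $(t-1,i)$ from row $(t,i)$ for every $t\ge2$. Since $\det\mathbf D=1$, Hadamard's inequality gives

$$
\det(\mathbf I+\mathbf H\mathbf H^{\mathsf T}/h)
=\det\big(\mathbf D(\mathbf I+\mathbf H\mathbf H^{\mathsf T}/h)\mathbf D^{\mathsf T}\big)
\le\prod_u\big(2+\|(\mathbf D\mathbf H)_u\|^2/h\big).
$$

For $t\ge2$, a user contributes to row $(t,i)$ of $\mathbf D\mathbf H$ only by leaving cell $i$ in round $t$, or by entering it in round $t$ (roaming) or $t-1$ (conventional). The expected squared norm of this row is thus at most $2h\Delta$. For $t=1$ it is at most $S_i\le h\Delta/q$. Jensen's inequality gives

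$$\Phi(h)\le n\log(2+2\Delta)+k\log(1/q),$$

and $k\log(1/q)\le k/q\le n$. ∎

### D. Proof of Theorem 2

Take an infinite sequence of independent users, and let each system consist of an initial segment.

*1) The case $M'>M$.* Restrict all columns to the rows in $\mathcal W$. Users who avoid $\mathcal W$ then have zero columns. Let $a_m$ be the probability that user $m$ visits $\mathcal W$ and its restricted column lies in the span of the earlier ones. By exchangeability, $a_m$ is nondecreasing.

The restricted matrix of $M'$ users has expected rank $\nu'(\mathcal W)-\sum_{m\le M'}a_m$. This is at least $L_0'-|\mathcal U\setminus\mathcal W|$. Hence $(M'-M)a_M\le\theta$. If user $M$ is not exposed, its column lies in the span of the first $M-1$ columns, also after restriction. So the expected number in question is at most $Ma_M$.

*2) The case $M'<M$.* Let $c_m$ be the probability that user $m$ avoids $\mathcal W$ and its column lies outside the span of the columns of the earlier users who avoid $\mathcal W$. This is nonincreasing in $m$. Its partial sums are the expected ranks of the avoiding columns, so

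$$
\sum_{m\le M}c_m\le|\mathcal U\setminus\mathcal W|,\qquad
\sum_{m\le M'}c_m\ge L_0'-\nu'(\mathcal W).
$$

Hence $(M-M')c_M\le\theta$. The column of an exposed user lies outside the span of all the others, so the expected number in question is at most $Mc_M$. ∎

### E. Proof of Lemma 4

Fix a cell $i$ and put $a_t=(P^t)_{ii}$. The chain is reversible and $p_s\ge1/2$, so its eigenvalues lie in $[0,1]$ and $a_t$ is nonincreasing. Let $e_t$ be the probability that the chain started at $i$ is outside $i$ at all times $1,\dots,t$, with $e_0=1$. Decomposing by the last visit gives $\sum_{s=0}^ta_se_{t-s}=1$.

Take rounds $t_1<\dots<t_r$. Let $f_l$ be the expected number of users whose first presence in cell $i$ among these rounds is at $t_l$. For each $j$,

$$S_i=\sum_{l\le j}f_l\,a_{t_j-t_l}\le\sum_{l\le j}f_l\,a_{j-l},$$

with equality for consecutive rounds. Multiplying by $e_{r-j}$ and summing over $j$ gives

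$$\sum_{l\le r}f_l\ge S_i\sum_{t<r}e_t,$$

again with equality for consecutive rounds. In particular $V_i=S_i\sum_{t<T}e_t$. Since $e_t$ is nonincreasing, any $r$ slots of cell $i$ have at least $rV_i/T$ expected visitors.

Some cell contains at least $|\mathcal W|/k$ slots of $\mathcal W$, which proves the inequality. For $k=1$ it gives $\Gamma\ge\min\{T,V\}$, and the cuts $\emptyset$ and $\mathcal U$ give equality. ∎

### F. Proof of Theorem 3

We always have $N_{\rm ex}\le L_0\le\min\{k^*T+1,V\}$ and $V\ge kh/q\to\infty$. This settles $\alpha=0$.

The ratios $N_{\rm ex}/V$ and $L_\lambda/V$ are nonincreasing in $M$. Indeed, $V$ is proportional to $M$, and adding a user with an unknown secret can neither expose another user nor reduce its Gaussian posterior variance. When $\alpha=\infty$, we may therefore increase $M$ until $\alpha=2$, which preserves all hypotheses.

Now let $0<\alpha<\infty$. Then $qT\ge(k^*T/V)h\to\infty$. So $R\to\infty$, also when $M$ is replaced by $M'=\lfloor xM\rfloor$ for a fixed $x>0$. If all APs collude under the roaming rule, temporarily omit one of them, so that $n=k^*T$ in every case. We keep $V$ for the original coalition, and claim that, uniformly in $\mathcal W$,

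$$\nu(\mathcal W)\ge V|\mathcal W|/n-o(V). \tag{13}$$

Under (a), this is Lemma 4. Under (b) we have $V=M$, and by passing to subsequences we may assume that $N$ is bounded or tends to infinity. If $N$ is bounded, then $qT\to\infty$ implies $V_i\sim M$, so (a) holds. If $N\to\infty$, note that $S_i\ge M/N$ for all but at most two cells. A user visits at most $T$ slots, so

$$\nu(\mathcal W)\ge\frac1T\sum_{(t,i)\in\mathcal W}S_i\ge\frac{M(|\mathcal W|-2T)}{NT},$$

which gives (13).

By (13), $\Gamma'\ge\min\{n,xV\}-o(V)$. Restoring an omitted AP can only increase $L'_\lambda$, and leaves the rank at most $n+1$. Theorem 1 therefore shows that both $L_\lambda'$ and $L_0'$ equal $\min\{n,xV\}+o(V)$. Taking $x=1$ proves the first limit in (6).

If $\alpha>1$, choose $1<x<\alpha$ and apply part 1 of Theorem 2 with all slots in $\mathcal W$. If $\alpha<1$, choose $\alpha<x<1$ and apply part 2 with $\mathcal W=\emptyset$. In the latter case its proof uses $|\mathcal U|$ only as an upper bound on the rank, so we may use $n+1$ instead. Both choices give $\theta=o(V)$, which proves the second limit. ∎
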